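# A Short Proof of the Identifiability Theorem for Linear Non-Gaussian Causal Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which causal effects are compatible with the observed distribution of a linear non-Gaussian acyclic model with latent variables. Salehkaleybar, Ghassami, Kiyavash and Zhang showed that, under faithfulness, the causal paths among the observed variables are identifiable and the number of compatible effect matrices is an explicit product. Their proof rests on the identifiability theorem for overcomplete independent component analysis and, through it, on the theorems of Marcinkiewicz and Cramér. We give a short proof that assumes none of these results. Its causal part uses only inclusions between supports of columns, and its probabilistic part reduces to one lemma in one variable. No moments, densities or genericity are required, and the number of latent variables may be unknown.

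## 1. Introduction

When experiments are unavailable, causal effects have to be inferred from an observational distribution, and one must first ask how much that distribution determines. For linear acyclic models with independent non-Gaussian noises, Shimizu et al. (2006) showed that it determines all the effects if every variable is observed. Hoyer et al. (2008) allowed latent variables, related the problem to overcomplete independent component analysis (ICA), and found that several models can explain the same data.

Salehkaleybar et al. (2019) described this ambiguity exactly. Their main result, Theorem 15, states that under faithfulness there are $\prod_i r_i$ compatible effect matrices. Here $r_i$ counts the non-proportional columns of the mixing matrix whose variables have the same observed descendants as the $i$-th observed variable. Yang et al. (2022) expressed the ambiguity through ancestral ordered groups, Tramontano et al. (2024) treated individual effects, and Dai et al. (2026) characterized equivalence in the presence of cycles. All these works take the identifiability of the mixing matrix as an input. Schkoda et al. (2024) avoid ICA by using cumulants, but they assume finite moments and generic parameters.

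The simplest complete proof we know of is therefore the original one together with a proof of the ICA theorem. It first merges proportional columns of the mixing matrix, which tacitly uses the theorem of Cramér (1936) to keep the merged noises non-Gaussian. It then applies the ICA theorem (Kagan et al., 1973; Eriksson and Koivunen, 2004), which depends on the theorem of Marcinkiewicz (1939). Finally, it analyzes zero patterns and triangularizes several matrices. Forré (2026, Appendices A.3–A.5 and B) gives a self-contained account of these analytic results in about nine pages, proving more than this application needs.

We prove the full theorem by a shorter route. The mixing matrix is never reduced, because we work with the set of lines spanned by its columns. A single chain of inequalities does the work of both Marcinkiewicz's and Cramér's theorems. Descendant sets are obtained as intersections of supports. Each alternative model is certified by one inclusion of supports, which gives acyclicity and faithfulness together.

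The individual devices are not new. Selecting columns by their supports and realizing the selection with parentless latent variables is the idea of Salehkaleybar et al. (2019), following Hoyer et al. (2008). Elimination by finite differences goes back to Darmois (1953) and Skitovich (1953). Appendix A combines the classical ridge inequality (see Lukacs, 1970; Eremenko and Fryntov, 2021) with the Borel–Carathéodory coefficient estimate. Lemma 4 is the familiar closure of an incidence algebra under inversion (Rota, 1964). Our contribution is the shorter argument assembled from them.

Section 2 fixes the model. Section 3 recovers the causal order, Section 4 proves the main theorem, and Section 5 concludes. Appendix A proves the one-variable lemma, and Appendix B explains why some such lemma is unavoidable.

## 2. Problem Definition

### 2.1 Notations

We write $V_k\rightsquigarrow V_j$ if there is a directed path, possibly of length zero, from $V_k$ to $V_j$. The support $\operatorname{supp}\mathbf b$ of a vector is the set of indices of its nonzero entries. The support of a line through the origin is that of any nonzero vector on it.

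The characteristic function of $X$ is $\varphi_X(t)=\mathbb E e^{\mathrm i tX}$. Constants count as Gaussian. We put $\Delta_h\psi(s)=\psi(s+h)-\psi(s)$.

### 2.2 System Model

A *model* is a system
$$\mathbf V=\mathbf A\mathbf V+\mathbf N$$
in variables $V_1,\dots,V_p$, where the noises $N_1,\dots,N_p$ are mutually independent and non-Gaussian. Its graph has an edge $V_k\to V_j$ when $[\mathbf A]_{j,k}\ne0$, and is required to be acyclic. The first $p_o$ variables form the observed vector $\mathbf V_o$, and the others are latent. For every $k$, let
$$des_o(V_k)=\{j\le p_o: V_k\rightsquigarrow V_j\}.$$
By acyclicity, the sets $des_o(V_1),\dots,des_o(V_{p_o})$ are distinct.

The matrix of total effects is $\mathbf B=(\mathbf I-\mathbf A)^{-1}=\mathbf I+\mathbf A+\mathbf A^2+\cdots$. It has unit diagonal, and $[\mathbf B]_{j,k}=0$ unless $V_k\rightsquigarrow V_j$. Its first $p_o$ rows form the mixing matrix $[\mathbf b_1,\dots,\mathbf b_p]$, so that
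$$\mathbf V_o=\sum_{k=1}^p\mathbf b_kN_k .$$

The total effects among observed variables form the matrix $\mathbf B_o=[\mathbf b_1,\dots,\mathbf b_{p_o}]$. Splitting $\mathbf A$ into observed and latent blocks, the effects not mediated by other observed variables form
$$\mathbf D=\mathbf A_{oo}+\mathbf A_{ol}(\mathbf I-\mathbf A_{ll})^{-1}\mathbf A_{lo}.$$
Since $\mathbf I-\mathbf D$ is the Schur complement of the latent block in $\mathbf I-\mathbf A$, we have $\mathbf B_o=(\mathbf I-\mathbf D)^{-1}$. Counting the matrices $\mathbf D$ is thus the same as counting the matrices $\mathbf B_o$.

## 3. Identifying the Causal Order

Let $\mathcal L$ be the set of lines spanned by the nonzero vectors among $\mathbf b_1,\dots,\mathbf b_p$. We first show that the observed distribution determines $\mathcal L$. This needs the following lemma, proved in Appendix A.

**Lemma 1.** *Let $X$ and $Y$ be independent. If $\log|\varphi_{X+Y}|$ agrees with a polynomial near $0$, then $X$ is Gaussian.*

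**Proposition 2.** *Two models with the same distribution of $\mathbf V_o$ have the same set $\mathcal L$.*

**Proof.** Suppose that a column $\mathbf b=\mathbf b_k\neq\mathbf 0$ of one model lies on no line of the other. In the first model, write the sum of the terms along this line as $\mathbf bZ$. Then $Z=N_k+Y$ with $Y$ independent of $N_k$. Put $\psi=\log|\varphi_Z|$.

Equate the two product formulas for the characteristic function of $\mathbf V_o$ and take logarithms of absolute values. For $\mathbf t$ near $\mathbf 0$, where no factor vanishes, this gives
$$\psi(\mathbf b^T\mathbf t)=\sum_{j=1}^m g_j(\mathbf w_j^T\mathbf t).\tag{1}$$
The $g_j$ are real functions, and the $\mathbf w_j$ are the remaining nonzero columns of both models. None of them is proportional to $\mathbf b$, so we can choose $\mathbf v_j$ with $\mathbf w_j^T\mathbf v_j=0$ and $\mathbf b^T\mathbf v_j=1$.

Taking a difference of (1) with step $h\mathbf v_j$ removes the $j$-th summand and acts on $\psi$ as $\Delta_h$. These $m$ operations commute. Applying all of them gives, for some $\delta>0$,
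$$\Delta_h^m\psi(s)=0\qquad(|s|,|h|<\delta).$$
Hence, for large $n$, the function $\psi$ agrees on the grid $2^{-n}\mathbb Z\cap(-\delta,\delta)$ with a polynomial of degree less than $m$. The grids are nested, so this polynomial stops changing once they have $m$ points. By continuity it equals $\psi$ on $(-\delta,\delta)$. Lemma 1 now makes $N_k$ Gaussian, a contradiction. ∎

To pass from lines to causal paths, we exclude cancellations.

**Assumption 1** (Faithfulness). *If $V_k\rightsquigarrow V_j$, then $[\mathbf B]_{j,k}\ne0$.*

In a faithful model, every variable $V_k$, observed or latent, satisfies
$$\operatorname{supp}\mathbf b_k=des_o(V_k).\tag{2}$$

**Lemma 3.** *In a faithful model, for each $i\le p_o$,*
$$des_o(V_i)=\bigcap\{\operatorname{supp}\ell:\ \ell\in\mathcal L,\ i\in\operatorname{supp}\ell\}.$$

**Proof.** We use (2). If $i\in\operatorname{supp}\mathbf b_k$, then $V_k\rightsquigarrow V_i$, so $\operatorname{supp}\mathbf b_k\supseteq des_o(V_i)$. Equality holds for $k=i$. ∎

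The observed distribution therefore determines which observed variables are joined by causal paths. Sorting them by decreasing $|des_o(V_i)|$ gives a causal order.

## 4. Identifying the Total Causal Effects

Fix a faithful model. Call a model *compatible* with it if it is also faithful and has the same distribution of $\mathbf V_o$. A compatible model may have any finite number of latent variables. We begin with an example, then determine all compatible effects, and finally deduce when they are unique.

### 4.1 An Example with Two Compatible Effects

The following example is from Hoyer et al. (2008). Let $V_3=N_3$ be latent, $V_1=\alpha V_3+N_1$ and $V_2=\beta V_1+\gamma V_3+N_2$, where $\alpha$, $\gamma$ and $\alpha\beta+\gamma$ are nonzero. Then
$$\mathbf V_o=\begin{bmatrix}1\\ \beta\end{bmatrix}N_1+\begin{bmatrix}0\\ 1\end{bmatrix}N_2+\begin{bmatrix}1\\ \beta+\gamma/\alpha\end{bmatrix}\alpha N_3 .$$
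Exchanging the first and third terms gives a model in which the effect of $V_1$ on $V_2$ is $\beta+\gamma/\alpha$. If $\beta\ne0$, the exchanged columns have the same support and the new model is compatible. If $\beta=0$, their supports differ and the new model is unfaithful. Faithfulness must therefore be required of the competing models too.

### 4.2 The Set of All Compatible Effects

For $i\le p_o$, let $r_i$ be the number of lines in $\mathcal L$ with support $des_o(V_i)$. Salehkaleybar et al. (2019) keep one variable for each line and count the kept variables whose observed descendants are $des_o(V_i)$. By (2), this is the same number.

Each of these lines contains exactly one vector whose $i$-th entry is $1$. Let $\mathcal C_i$ be the set of these $r_i$ vectors. The next lemma will show that they can be chosen freely.

**Lemma 4.** *Let $\mathbf M$ be a square matrix with unit diagonal and column supports $S_1,\dots,S_p$. Suppose that*
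$$S_j\subsetneq S_k\quad\text{whenever } j\in S_k\setminus\{k\}.\tag{3}$$
*Then $\mathbf M=(\mathbf I-\mathbf A)^{-1}$ for an acyclic, faithful coefficient matrix $\mathbf A$.*

**Proof.** Write $k\prec j$ when $j\in S_k\setminus\{k\}$. By (3), this is a strict partial order. The matrices whose $(j,k)$ entry vanishes unless $k\prec j$ are therefore nilpotent, and they are closed under linear combinations and products. The matrix $\mathbf U=\mathbf I-\mathbf M$ is one of them. Hence $\mathbf M$ is invertible and
$$\mathbf A:=\mathbf I-\mathbf M^{-1}=-(\mathbf U+\mathbf U^2+\cdots)$$
is another. A path of positive length from $V_k$ to $V_j$ in the graph of $\mathbf A$ thus forces $k\prec j$. This means $j\ne k$, which is acyclicity, and $[\mathbf M]_{j,k}\ne0$, which is faithfulness. ∎

**Theorem 5** (Salehkaleybar et al., 2019, Theorem 15). *The matrices $\mathbf B_o$ of compatible models are exactly the matrices*
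$$\mathbf C=[\mathbf c_1,\dots,\mathbf c_{p_o}],\qquad\mathbf c_i\in\mathcal C_i .$$
*Consequently, there are exactly $\prod_{i=1}^{p_o}r_i$ compatible matrices $\mathbf D$. Each is realized with the same number of latent variables as the given model.*

**Proof.** By Proposition 2 and Lemma 3, all compatible models have the same sets $\mathcal C_i$. By (2), the $i$-th column of $\mathbf B_o$ in each of them belongs to $\mathcal C_i$. So no other matrix occurs.

Conversely, given $\mathbf C$, choose indices $k_i$ and scalars $\lambda_i\ne0$ with $\mathbf b_{k_i}=\lambda_i\mathbf c_i$. The $k_i$ are distinct because the supports $des_o(V_i)$ are distinct. Collect the other $p-p_o$ columns $\mathbf b_k$ in a matrix $\mathbf L$, and set
$$\mathbf M=\begin{bmatrix}\mathbf C&\mathbf L\\ \mathbf 0&\mathbf I\end{bmatrix}.$$
Let $\tilde{\mathbf N}$ list $\lambda_1N_{k_1},\dots,\lambda_{p_o}N_{k_{p_o}}$, followed by the noises belonging to the columns of $\mathbf L$. Its entries are independent and non-Gaussian, and the first $p_o$ entries of $\mathbf M\tilde{\mathbf N}$ are $\mathbf V_o$. Since $\mathbf M$ has unit diagonal, Lemma 4 gives the required model once we check (3).

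Let $j\in S_k\setminus\{k\}$. Then $j\le p_o$, so $S_j=des_o(V_j)$, with descendants taken in the given model. By (2), the set $S_k\cap\{1,\dots,p_o\}$ consists of the observed descendants of some variable. It contains $j$, so it contains $S_j$. The inclusion $S_j\subseteq S_k$ is strict because $k\notin S_j$. This is clear if $k>p_o$, and otherwise it follows from $V_k\rightsquigarrow V_j$ and acyclicity. ∎

Even if the ICA theorem is granted to both proofs, this argument is shorter than the original. Lemmas 3 and 4 replace Lemmas 1, 4, 5 and 13 of Salehkaleybar et al. (2019), their merging procedure, and the triangularization in their proof of Theorem 15. Lemma 4 also shows that the constructed models are faithful, which that proof does not check.

### 4.3 Uniqueness of the Effects

**Corollary 6.** *The total effects among observed variables are uniquely identifiable if and only if every $r_i$ equals $1$. In particular, they are identifiable if $des_o(V_k)\ne des_o(V_i)$ for all latent $V_k$ and observed $V_i$.*

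**Proof.** The first claim follows from Theorem 5. Under the stated condition, $\mathbf b_i$ is the only column with support $des_o(V_i)$, so $r_i=1$. ∎

The second claim is Theorem 16 of Salehkaleybar et al. (2019).

## 5. Conclusions

We gave a self-contained proof of the product formula for compatible causal effects, along with the identifiability of causal paths and the criterion for uniqueness. The distribution determines a set of lines, their supports determine the descendant sets, and every choice of lines with those supports comes from a faithful model. The argument uses only linear algebra and basic facts about integration, characteristic functions and entire functions.

## Appendix A. Proof of Lemma 1

Subtract from $Y$ an independent copy of $X+Y$, and call the result $Y$ again. This replaces $\varphi_{X+Y}$ by $|\varphi_{X+Y}|^2$, which is real and even. So $T=X+Y$ now satisfies
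$$\varphi_T(t)=F(t):=e^{P(\mathrm it)}\qquad\text{for $t$ near }0,$$
where $P$ is a real even polynomial.

**Step 1: the generating function of $X$ is entire and has no zeros.** Since $|e^{\mathrm ix}-1|^2=-e^{-\mathrm ix}(e^{\mathrm ix}-1)^2$, for each $n$ and all small $h$ we have
$$\mathbb E\,|e^{\mathrm ihT}-1|^{2n}=(-1)^n\Delta_h^{2n}F(-nh).$$
Divide by $h^{2n}$ and let $h\to0$. Fatou's lemma gives $\mathbb ET^{2n}\le|F^{(2n)}(0)|$. As $F$ is entire, summing the power series shows that $\mathbb E\cosh(xT)<\infty$ for all real $x$.

By independence, $\mathbb Ee^{xX}\,\mathbb Ee^{xY}=\mathbb Ee^{xT}<\infty$. Both factors are positive, so both are finite. Hence $\mathbb Ee^{zX}$ and $\mathbb Ee^{zY}$ are entire, and by the identity theorem their product is $e^{P(z)}$. In particular $\mathbb Ee^{zX}$ has no zeros, so
$$\mathbb Ee^{zX}=e^{K(z)},\qquad K(z)=\sum_{n\ge1}a_nz^n,$$
with $K$ entire. The $a_n$ are real because $\mathbb Ee^{xX}>0$ for real $x$.

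Put $x=\operatorname{Re}z$. The bound $|\mathbb Ee^{zX}|\le\mathbb Ee^{xX}$ and Jensen's inequality $\mathbb Ee^{xY}\ge e^{x\mathbb EY}$ give
$$\operatorname{Re}K(z)\ \le\ K(x)\ \le\ P(x)-x\,\mathbb EY.\tag{4}$$

**Step 2: $K$ is a polynomial.** By (4), there are constants $c$ and $m$ such that, for all $r\ge1$ and all $\theta$,
$$\sum_{k\ge1}a_kr^k\cos k\theta=\operatorname{Re}K(re^{\mathrm i\theta})\le cr^m .$$
For $n\ge1$, multiply by $1\pm\cos n\theta\ge0$ and integrate over $[0,2\pi]$. This yields $|a_n|r^n\le2cr^m$. Letting $r\to\infty$ gives $a_n=0$ for $n>m$.

**Step 3: its degree is at most two.** Suppose that $K$ has degree $d\ge3$. Choose $\theta\in\{\pi/d,\,2\pi/d\}$ with $a_d\cos d\theta=|a_d|$, and note that $|\cos\theta|<1$. Put $z=re^{\mathrm i\theta}$ in the first inequality of (4), divide by $r^d$, and let $r\to\infty$. We get
$$|a_d|\le a_d\cos^d\theta<|a_d|,$$
a contradiction. Therefore $\varphi_X(t)=\exp(\mathrm ia_1t-a_2t^2)$, where $a_2\ge0$ because $|\varphi_X|\le1$. Thus $X$ is Gaussian. ∎

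## Appendix B. Why an Analytic Lemma Is Needed

This appendix is not used in the proof. It shows that the finiteness of the count in Theorem 5 already implies the theorems of Cramér and Marcinkiewicz, so a proof at full strength must include their content. Linnik (1956) made a similar observation about Cramér's theorem and the Darmois–Skitovich theorem.

If either classical theorem failed, there would be independent $X$ and $Y$, with $X$ non-Gaussian, such that $\varphi_{X+Y}=e^Q$ for a polynomial $Q$. We may take $Y$ non-Gaussian too. Indeed, if $Y$ is Gaussian, then $\varphi_X$ is itself the exponential of a polynomial, and we replace $Y$ by an independent copy of $X$.

Fix $n>\deg Q$, and let $\mathbf u_j\in\mathbb R^2$ be the unit vector at angle $\theta+2\pi j/n$. Using independent copies of $X$ and $Y$, put
$$\mathbf V_o=\begin{bmatrix}0\\1\end{bmatrix}X_0+\sum_{j=1}^{n}(\mathbf u_jX_j+\mathbf u_jY_j).$$
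As a function of $\theta$, the sum $\sum_jQ(\mathbf u_j^T\mathbf t)$ is a trigonometric polynomial of degree less than $n$ with period $2\pi/n$, so it is constant. The distribution of $\mathbf V_o$ therefore does not depend on $\theta$.

Whenever no $\mathbf u_j$ has a zero entry, form $\mathbf M$ as in Theorem 5 with $\mathbf c_1=\mathbf u_n/\cos\theta$ and $\mathbf c_2=(0,1)^T$. Its column supports are $\{1,2\}$, $\{2\}$ and the sets $\{1,2,k\}$ for $k>2$, so Lemma 4 applies. It gives a faithful model in which the effect of $V_1$ on $V_2$ is $\tan\theta$. There would thus be infinitely many compatible effects.
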